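# Optimal sample size for selecting the dimension of a logspline density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logspline model with equally spaced knots is to be selected for a density on $[0,1]$ whose logarithm is bounded by one and has Lipschitz constant $L$. A selection is called correct if it does not exceed the true dimension, which may be infinite, and the selected model is within Kullback-Leibler distance $\varepsilon$ of the density. Fix a small $\varepsilon$ and let $L$ be large. For linear, quadratic and cubic splines we prove that the minimax sample size has order $L^{3/4}$. If the true dimension is finite and all smaller models are farther than $\varepsilon$, the order is $L^{1/2}$ for every degree. In both cases we find the optimal error exponent up to constant factors. For degree at least two, likelihood criteria with nonrandom penalties need a sample of order at least $L$.

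JEL classification: C14

Keywords: non-parametric density estimation; B-splines; order estimation; minimax lower bounds; moment matching.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a positive density $f$ on $[0,1]$. Fix a degree $d\ge1$. Let $\mathcal S_m$ be the space of $C^{d-1}$ functions that are polynomials of degree at most $d$ on each cell $[j/m,(j+1)/m]$. The corresponding logspline model is

$$\mathcal H_m=\Big\{e^s\Big/\int_0^1e^s:\ s\in\mathcal S_m\Big\}.$$

Since $\mathcal S_m$ is spanned by $m+d$ B-splines, we refer to $m$ as the dimension. The true dimension $K(f)$ is the least $m$ with $f\in\mathcal H_m$, and is infinite if there is none.

Dias and Garcia (2006) estimate the dimension of a log-density expansion by penalized likelihood. They give conditions on the penalty for consistency and bounds on the error probabilities. The density is held fixed, and the case $K(f)=\infty$ is left aside. The density is also fixed in the consistency theorem of Gassiat and van Handel (2013) and in the error exponents of Chambaz (2006). Growing dimensions are treated by Stone (1990), Barron and Sheu (1991) and Barron, Birgé and Massart (1999). Their aim is to estimate $f$, which takes at least as many observations as coefficients, up to a constant.

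We ask how many observations are needed to find the dimension, by any method. Suppose that $\log f$ is bounded by one and has Lipschitz constant $L$, so that about $L$ cells may be required. Ask for a model that is not too large and is within a small fixed distance of $f$. For $d\le3$ the answer has order $L^{3/4}$. If $f$ belongs to a model and is separated from all smaller ones, it has order $L^{1/2}$. Thus the dimension can be found while almost all of the $L$ cells are empty. For $d\ge2$, no nonrandom penalty allows the likelihood to do this.

The closest work is in distribution testing. Square-root sample sizes are known for testing uniformity (Paninski, 2008) and for histograms on a given partition (Diakonikolas and Kane, 2016). Histograms with free breakpoints are treated by Canonne, Diakonikolas, Kane and Liu (2022). Canonne, Diakonikolas, Kane and Stewart (2018) test conditional independence from strata that contain four observations. Their lower bound matches three moments along a line that meets the null model twice, and we use the same device. We know of no earlier determination of these sample sizes for logsplines of positive degree.

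The main difficulty is the upper bound. Exponentials of cubics are characterized by an algebraic identity of degree four. Testing its square requires groups of eight nearby observations, and hence $L^{7/8}$ observations in all. We show by a potential-theoretic argument that groups of four suffice. Vandermeulen and Scott (2019) proved that groups of four determine a finite mixture with linearly independent components. That result does not apply here, because the components form a continuum with linear relations such as $\partial_b e^{ax+bx^2}=\partial_a^2e^{ax+bx^2}$.

Section 2 formulates the problem and recalls the tools we use. Section 3 gives the optimal sample sizes and the estimator, and Section 4 gives the error exponents. Section 5 makes the comparison with penalized likelihood. All proofs are in the Appendix.

## 2 Previous results

Write

$$\Delta(f,m)=\inf_{p\in\mathcal H_m}\int f\log(f/p).$$

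Large models contain densities arbitrarily close to the uniform one, so a guarantee that is uniform in $f$ must allow a tolerance. We call $\hat K$ *correct* if

$$\hat K\le K(f)\quad\text{and}\quad\Delta(f,\hat K)\le\varepsilon. \tag{2.1}$$

Let $\mathcal F_L$ be the class of densities such that $|\log f|\le1$ and $\log f$ is $L$-Lipschitz. By Markov's inequality for polynomials, it contains every $f\in\mathcal H_m$ with $|\log f|\le1$ and $2d^2m\le L$. The separated class is

$$\mathcal F_L^{\rm sep}=\{f\in\mathcal F_L:\ K(f)<\infty,\ \Delta(f,\ell)>\varepsilon\text{ for all }\ell<K(f)\}.$$

On this class, (2.1) means exactly that $\hat K=K(f)$. For a class $\mathcal F$ put

$$R_n(\mathcal F)=\inf_{\hat K}\sup_{f\in\mathcal F}\mathbb P_f(\hat K\text{ is not correct}),\qquad n^*(\mathcal F)=\min\{n:R_n(\mathcal F)\le1/4\}.$$

Estimators may be randomized and may depend on the class and on $\varepsilon$.

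We use the standard local spline projection; see DeVore and Lorentz (1993).

**Lemma 2.1** *There is a linear projection $Q$ of $L^2[0,1]$ onto $\mathcal S_\ell$ such that, for each cell $I$,*

$$\sup_I|Qs|\le C\ell\int_{I^*}|s|,$$

*where $I^*$ consists of $I$ and up to $d$ cells on each side. Moreover, $\|s-Qs\|_\infty\le C\ell^{-d-1}\|s^{(d+1)}\|_\infty$ when $s^{(d)}$ is Lipschitz. The constant depends only on $d$.*

We also use the Blaschke condition, the Hadamard representation and the Phragmén-Lindelöf principle; see Hayman and Kennedy (1976) and Ransford (1995).

**Lemma 2.2** *Let $V\not\equiv-\infty$ be subharmonic, with Riesz measure $\mu$.*

*(i) If $V$ is defined on $\{\Re z>0\}$ and has a harmonic majorant there, then $\int \Re z\,(1+|z|^2)^{-1}d\mu<\infty$.*

*(ii) If $V\le C(1+|z|)$ on $\mathbb C$ and $\int(1+|z|)^{-1}d\mu<\infty$, then $V(z)=p(z)+\Re(\alpha z)+\beta$, where*

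$$p(z)=\int_{|\zeta|<1}\log|z-\zeta|\,d\mu(\zeta)+\int_{|\zeta|\ge1}\log|1-z/\zeta|\,d\mu(\zeta),\qquad p^+(z)=o(|z|).$$

*(iii) If $V$ is defined on $\mathbb C$, is bounded above on the imaginary axis and satisfies $V^+(z)=o(|z|)$, then $V$ is constant.*

## 3 Main results

Throughout, $0<\varepsilon\le\varepsilon_0$ and $L\ge L_0$, where $\varepsilon_0$ and $L_0$ depend only on $d$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $\varepsilon$.

**Theorem 3.1** *For $d\in\{1,2,3\}$,*

$$cL^{3/4}\le n^*(\mathcal F_L)\le CL^{3/4}.$$

*For $d\ge4$ the lower bound still holds, and $n^*(\mathcal F_L)\le CL^{1-1/(2d+2)}$.*

**Theorem 3.2** *For every $d\ge1$,*

$$cL^{1/2}\le n^*(\mathcal F_L^{\rm sep})\le CL^{1/2}.$$

Without separation, the square-root rate is unattainable even when the true dimension is known to be bounded.

**Corollary 3.1** *Let $d\le3$ and $\mathcal B_K=\{f:|\log f|\le1,\ K(f)\le K\}$. For all large $K$,*

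$$cK^{(6d+6)/(8d+11)}\le n^*(\mathcal B_K)\le CK^{3/4}.$$

*For cubic splines the lower exponent is $24/35$.*

The upper bounds rest on a characterization by moments. For an integer $w\ge1$, let $\mathcal N_w$ be the compact set of functions $e^s$ on $[0,w]$, where $s$ is a $C^{d-1}$ spline of degree $d$ with integer knots and $|s|\le1$. For a law $\pi$ on functions, put

$$\Gamma_k^\pi(u_1,\dots,u_k)=\int g(u_1)\cdots g(u_k)\,\pi(dg).$$

Let $r_d=4$ for $d\le3$, and $r_d=2d+2$ for $d\ge4$.

**Proposition 3.1** *Let $\pi$ be a law on $L^2[0,w]$ carried by functions with values in $[e^{-1},e]$, and let $\pi_0$ be a law on $\mathcal N_w$.*

*(i) If $\Gamma_2^\pi=\Gamma_2^{\pi_0}$ a.e., then $\pi$-almost every $g$ is of class $C^{d-1}$ and agrees on each unit cell with an entire function.*

*(ii) If also $\Gamma_{r_d}^\pi=\Gamma_{r_d}^{\pi_0}$ a.e., then $\pi(\mathcal N_w)=1$.*

We now describe the estimator. Let $W=2d+1$. For a candidate $\ell$ put $w=\min(\ell,W)$, and define the *windows*

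$$g_j(u)=f\big((j+u)/\ell\big),\qquad 0\le u\le w,\quad j=0,\dots,\ell-w.$$

Let $\Pi_Nf$ be the step function obtained by averaging $f$ over $N$ equal bins. For an integer $J$, let $\bar g_j$ be the windows of $\Pi_{J\ell}f$, and let $\bar\pi$ be their empirical law. Define

$$T_r(f,\ell,J)=\|f-\Pi_{J\ell}f\|_2^2+\inf_{\pi_0}\max_{k\in\{2,r\}}\|\Gamma_k^{\bar\pi}-\Gamma_k^{\pi_0}\|_\infty, \tag{3.1}$$

where $\pi_0$ ranges over laws on $\mathcal N_w$. We take $r=r_d$ for Theorem 3.1 and $r=2$ for Theorem 3.2. The constants $\delta,J,A$ and an integer $L^*\le CL$ are fixed in the Appendix.

1. From the first half of the sample, compute the empirical versions $\hat f_n(k)$ of $\hat f(k)=\int_0^1 f(x)e^{2\pi ikx}dx$.
2. Call $\ell\le L^*$ a candidate if $\ell\le A$, or $\ell$ is a power of two, or $\max_{1\le k\le A}|\hat f_n(k\ell)|>1/(2A)$.
3. From the second half, estimate $T_r(f,\ell,J)$ for each candidate by Lemma A.5. Accept $\ell$ if the estimate is at most $2\delta$.
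4. Let $\hat K$ be the least accepted candidate, or $L^*$ if none is accepted.

The screening in the first two steps avoids the logarithmic factor that a union bound over all dimensions would cost.

**Remark:** The constants $\delta$ and $A$ are obtained by compactness, so we do not determine the dependence on $\varepsilon$. The exact exponent remains open in Theorem 3.1 for $d\ge4$, and in Corollary 3.1.

## 4 Rates of convergence

The sample sizes above follow from bounds on the error probability that hold for every $n$. Put

$$\rho_r=\min\{n,\ n^r/L^{r-1}\}.$$

**Theorem 4.1** *For every $d\ge1$ and $n\ge1$,*

*(i)* $\quad\frac12e^{-C\rho_4}\le R_n(\mathcal F_L)\le Ce^{-c\rho_{r_d}}$;

*(ii)* $\quad\frac12e^{-C\rho_2}\le R_n(\mathcal F_L^{\rm sep})\le Ce^{-c\rho_2}$.

*In particular, the exponents in (i) agree up to constant factors when $d\le3$.*

For $n\le L$, the exponents $\rho_4$ and $\rho_2$ have the order of the expected numbers of quadruples and of pairs that fall in a common cell of length $1/L$.

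## 5 Comparison with penalized likelihood

Let $\hat K_{\rm pen}$ maximize

$$\sup_{p\in\mathcal H_\ell}\sum_{i=1}^n\log p(X_i)-{\rm pen}(n,\ell)$$

over a nonrandom set of dimensions, with ties resolved in favor of the smallest. The penalty is real-valued and nonrandom, and may depend on $L$. Dias and Garcia (2006) use penalties linear in $\ell$.

**Proposition 5.1** *If $d\ge2$ and $n\le L/(240(d+1))$, then*

$$\sup_{f\in\mathcal F_L^{\rm sep}}\mathbb P_f\big(\hat K_{\rm pen}\ne K(f)\big)\ge0.9.$$

*The same holds if models with unbounded likelihood are discarded.*

The cause is the classical degeneracy of the likelihood at an isolated observation. Consequently, for quadratic and cubic splines, every such criterion needs more observations than necessary by a factor of order at least $L^{1/4}$ on $\mathcal F_L$, and at least $L^{1/2}$ on $\mathcal F_L^{\rm sep}$.

## Appendix: Proofs

Until Lemma A.5, constants denoted by $C$ do not depend on $\varepsilon$ or $J$.

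**Lemma A.1** *Let $v\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $v(\bar z)=v(z)$. Suppose that, for all $z,y\in\mathbb C$,*

$$v(z)+v(y)\le C\Big(1+\sum_{k=1}^3|\Re(z^k+y^k)|\Big). \tag{A.1}$$

*Then $v$ is harmonic.*

**Proof.** Let $\nu$ be the Riesz measure of $v$, and let $\omega=e^{i\pi/6}$. Since $\omega^k+\bar\omega^k$ equals $\sqrt3,1,0$ for $k=1,2,3$,

$$U(z):=v(\omega z)+v(\bar\omega z)\le C(1+|z|+|\Re z^2|).$$

In the sector $|\arg(z/i^a)|<\pi/4$, for $a=0,1,2,3$, we have $|z|\le\sqrt2\,\Re(z/i^a)$ and $|\Re z^2|=\Re\big((z/i^a)^2\big)$. Thus $U$ has a harmonic majorant in each sector. Map each sector to a half-plane by $(z/i^a)^2$ and apply Lemma 2.2(i). The Riesz measure of $U$ is the sum of two rotations of $\nu$, so

$$\int\frac{|\Re(\omega^2z^2)|+|\Re(\bar\omega^2z^2)|}{1+|z|^4}\,d\nu(z)<\infty.$$

The numerator is at least $|z|^2/2$. Hence $\int(1+|z|^2)^{-1}d\nu<\infty$.

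Now put $V(\zeta)=v(\sqrt\zeta)+v(-\sqrt\zeta)$. This function is subharmonic, and its Riesz measure $\mu$ is the image of $\nu$ under $z\mapsto z^2$. Therefore $\int(1+|\zeta|)^{-1}d\mu<\infty$. Taking $y=-z$ in (A.1) gives $V(\zeta)\le C(1+|\Re\zeta|)$.

Write $V=p+\Re(\alpha\zeta)+\beta$ as in Lemma 2.2(ii). Both $V$ and $p$ are invariant under conjugation, so $\alpha$ is real. Then $p$ is bounded above on the imaginary axis, and it is constant by Lemma 2.2(iii). Thus $\mu=0$, and so $\nu=0$. ∎

**Proof of Proposition 3.1.** Write $\mathbb E$ and $\mathbb E_0$ for expectations under $\pi$ and $\pi_0$.

(i) Fix a unit cell and translate it to $[0,1]$. Let $\phi_k$ be the orthonormal Legendre polynomials there, and put $a_k=\int_0^1g\phi_k$. For each $R$ there is $C_R$ such that $\max_{|z|\le R}|\phi_k(z)|\le C_R^{k+1}$.

Under $\pi_0$ we have $g=e^P$ on the cell, where $P$ is a real polynomial with uniformly bounded coefficients. Comparison with its Taylor polynomial of degree $k-1$ gives $|a_k|\le C_\theta\theta^k$ for every $\theta>0$.

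Let $q=2$, or $q=r_d$ under the hypothesis of (ii). Then $\mathbb Ea_k^q=\mathbb E_0a_k^q$. Since $q$ is even,

$$\sum_k|a_k|\max_{|z|\le R}|\phi_k(z)|\in L^q(\pi)\qquad\text{for every }R.$$

Hence $G(z)=\sum_ka_k\phi_k(z)$ is almost surely entire. It satisfies $G(\bar z)=\overline{G(z)}$ and represents $g$ on the cell.

The joint moments of order $q$ of the Legendre coefficients, from any cells, agree under $\pi$ and $\pi_0$. By the convergence just shown, so do those of the values and derivatives of the functions $G$ at complex points. In particular, at an interior knot the jump of each derivative of order less than $d$ has second moment zero. This proves (i).

(ii) It suffices to show that $\log G$ is a polynomial of degree at most $d$ on the cell.

(a) Suppose that $d\le3$, and set $v(z)=\mathbb E\log|G(z)|$. The maximum of $|G|$ on each disc is integrable. Fatou's lemma and Fubini's theorem therefore show that $v$ is subharmonic. It is finite on $[0,1]$ and invariant under conjugation. By Jensen's inequality and the equality of fourth moments,

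$$2v(z)+2v(y)\le\log\mathbb E\big[G(z)G(\bar z)G(y)G(\bar y)\big]=\log\mathbb E_0\,e^{2\Re(P(z)+P(y))}.$$

The coefficients of $P$ are real and bounded, so (A.1) holds. Thus $v$ is harmonic. Jensen's formula now gives, for every $R$,

$$\mathbb E\sum_{G(\zeta)=0,\ |\zeta|<R}\log\frac R{|\zeta|}=\frac1{2\pi}\int_0^{2\pi}v(Re^{it})\,dt-v(0)=0.$$

So $G$ almost surely has no zeros. Write $G=e^h$, where $h=\sum h_kz^k$ is entire and $h_0\in[-1,1]$. Equality of second moments gives

$$\mathbb E(\Re h(z))^+\le\tfrac12\log\big(1+\mathbb E|G(z)|^2\big)\le C(1+|z|^d).$$

For $k\ge1$,

$$|h_k|R^k\le\frac1\pi\int_0^{2\pi}|\Re h(Re^{it})|\,dt=\frac2\pi\int_0^{2\pi}(\Re h(Re^{it}))^+dt-2h_0.$$

Taking expectations and letting $R\to\infty$ shows that $h_k=0$ almost surely for every $k>d$.

(b) Suppose that $d\ge4$, and let $\omega=e^{2\pi i/(d+1)}$. The expression

$$\prod_{j=0}^dG(x+t\omega^j)-G(x)^{d+1}$$

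vanishes when $G=e^P$. Its mean squared modulus involves only moments of order $2d+2$, so it is also zero under $\pi$. By continuity, almost surely the expression vanishes for all $x\in[0,1]$ and all $t$. Taking logarithms near $t=0$ and comparing coefficients of $t^{d+1}$ gives $(\log G)^{(d+1)}=0$. ∎

In the next two lemmas, $f$ is any density with $|\log f|\le1$, and ${\rm Av}$ denotes the average over the windows at dimension $\ell$. There are at least $\ell/W$ windows, and each cell lies in at least one and at most $W$ of them. Hence, for $F\ge0$,

$$\int_0^1F\le{\rm Av}\int_0^wF\big((j+u)/\ell\big)\,du\le W^2\int_0^1F. \tag{A.2}$$

**Lemma A.2** *With distances taken in $L^2[0,w]$,*

$$\Delta(f,\ell)\le C\,{\rm Av}\,{\rm dist}(g_j,\mathcal N_w)^2. \tag{A.3}$$

*Consequently, $\Delta(f,\ell)\le C(L/\ell)^2$ for $f\in\mathcal F_L$. Also, for every $N$,*

$$\Delta(f,\ell)\le C\|f-\Pi_Nf\|_2^2+CN/\ell. \tag{A.4}$$

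**Proof.** Put $s=\log f$ and $t=Qs$, so that $|t|\le C$. Then

$$\Delta(f,\ell)\le\int f(s-t)+\log\int e^t\le\int f\,\big(e^{t-s}-1-(t-s)\big)\le C\|s-t\|_2^2.$$

For each cell $I$, choose a window $j$ that contains $I^*$. Take an element of $\mathcal N_w$ nearest to $g_j$, and extend its rescaled logarithm to some $s_0\in\mathcal S_\ell$. Since $Qs_0=s_0$, Lemma 2.1 gives

$$\int_I(s-t)^2\le C\int_{I^*}(s-s_0)^2\le C\ell^{-1}{\rm dist}(g_j,\mathcal N_w)^2.$$

Each window is used at most $W$ times, and (A.3) follows.

For the consequences, note that $\mathcal N_w$ contains the constants in $[e^{-1},e]$. Comparing $g_j$ with $g_j(0)$ gives the first. For (A.4), use (A.2) and the fact that $\Pi_Nf$ is constant on all but a fraction $W^2N/\ell$ of the windows. ∎

**Lemma A.3** *Let $r\in\{2,r_d\}$.*

*(i) If $f\in\mathcal H_\ell$, then $T_r(f,\ell,J)\le C/J$. If $\log f$ is Lipschitz, then $T_r(f,\ell,J)\le C\ell^{-1}\int|(\log f)'|$.*

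*There is $\delta>0$, depending only on $d$ and $\varepsilon$, such that the following hold for all $f,\ell,J$.*

*(ii) If $T_{r_d}(f,\ell,J)\le3\delta$, then $\Delta(f,\ell)\le\varepsilon$.*

*(iii) If $T_2(f,\ell,J)\le3\delta$ and $\ell<K(f)<\infty$, then $\Delta(f,\ell')\le\varepsilon$ for some $\ell'<K(f)$.*

**Proof.** The members of $\mathcal N_w$ are uniformly Lipschitz. For the first bound in (i), take $\pi_0$ to be the law of the windows $g_j$, and use $|g_j-\bar g_j|\le C/J$. For the second, take the law of the constants $g_j(0)$. Both $|\bar g_j-g_j(0)|$ and $|g_j-\bar g_j|$ are at most $\int_0^w|g_j'|$, and (A.2) bounds the average of this integral.

If (ii) or (iii) fails, there is a sequence of counterexamples $(f_i,\ell_i,J_i)$ whose discrepancies $T^{(i)}$ tend to zero. We may assume that $w$ is constant. Let $\pi_i$ be the law of the windows of $f_i$, and let $\pi_{0,i}$ attain the infimum in (3.1) up to $o(1)$.

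By (A.2), ${\rm Av}\|g_j-\bar g_j\|_2^2\to0$. Comparison of second moments with those of $\pi_{0,i}$ gives, uniformly in $x$ and $y$,

$${\rm Av}\big(\bar g_j(x)-\bar g_j(y)\big)^2\le C|x-y|^2+o(1).$$

Let $\Pi'_D$ average over bins of length $1/D$ in $[0,w]$. Integrating the last inequality over pairs of points in a common bin, and using (A.2), we obtain

$$\|f_i-\Pi_{D\ell_i}f_i\|_2^2\le{\rm Av}\|g_j-\Pi'_Dg_j\|_2^2\le CD^{-2}+o(1), \tag{A.5}$$

where the $o(1)$ is uniform in $D$.

The windows are uniformly bounded and $\Pi'_D$ has finite rank. So (A.5) makes the sequence $\pi_i$ tight in $L^2[0,w]$. Along a subsequence, $\pi_i\to\pi$ and $\pi_{0,i}\to\pi_0$ weakly. Integration against products of bounded functions shows that $\Gamma_k^\pi=\Gamma_k^{\pi_0}$ a.e. for $k\in\{2,r\}$.

In case (ii), Proposition 3.1 gives $\pi(\mathcal N_w)=1$. Then (A.3) gives $\Delta(f_i,\ell_i)\to0$, a contradiction.

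In case (iii), put $m_i=K(f_i)$. Suppose first that $m_i/\ell_i\to\infty$ along a subsequence. Then (A.4) and (A.5) give $\limsup\Delta(f_i,m_i-1)\le CD^{-2}$ for every $D$, a contradiction.

Otherwise $m_i/\ell_i$ is bounded. The logarithms of the windows are then piecewise polynomials of degree at most $d$, with a bounded number of pieces and bounded coefficients. The corresponding windows lie in a compact set of functions of the same kind, and this set carries $\pi$. By Proposition 3.1(i), $\log g$ is almost surely $C^{d-1}$ and analytic on each unit cell. It is therefore a single polynomial on each unit cell. Again $\pi(\mathcal N_w)=1$ and $\Delta(f_i,\ell_i)\to0$, a contradiction. ∎

The next lemma shows that a logspline either reveals its grid through a Fourier coefficient or varies slowly on that grid.

**Lemma A.4** *For every $\gamma>0$ there is an integer $A$ with the following property. If $m>A$, $f\in\mathcal H_m$, $|\log f|\le1$ and $|\hat f(km)|\le1/A$ for $1\le k\le A$, then $\int|(\log f)'|\le\gamma m$.*

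**Proof.** Otherwise take counterexamples with $A\to\infty$. Consider the empirical law of the polynomials $P_j(u)=\log f((j+u)/m)$, $0\le j<m$. Along a subsequence it converges to the law of a random polynomial $P=\sum_{k\le d}c_ku^k$, with bounded coefficients and $\mathbb E\int_0^1|P'|\ge\gamma$.

We have

$$\hat f(km)=\int_0^1\frac1m\sum_je^{P_j(u)}e^{2\pi iku}\,du.$$

Thus $\mathbb Ee^{P(u)}$ is constant on $[0,1]$, and hence on $\mathbb R$ by analyticity.

For $i<d$, the sum $\sum_j\big(P_j^{(i)}(1)-P_j^{(i)}(0)\big)$ telescopes and is bounded. Therefore $\mathbb E\big[P^{(i)}(1)-P^{(i)}(0)\big]=0$ for all $i<d$. This forces $\mathbb EP$ to be constant.

Let $k\ge1$ be the largest index for which $c_k$ is not almost surely zero. It exists because $\mathbb E\int|P'|>0$. Since $\mathbb Ec_k=0$, we have $c_k>0$ with positive probability. Fatou's lemma then gives $\mathbb Ee^{P(u)}\to\infty$ as $u\to\infty$, a contradiction. ∎

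**Lemma A.5** *Let $I_{ji}\subset[0,1]$, for $1\le j\le N$ and $1\le i\le k$, be intervals of length $h$, with $Nh\ge a>0$. Suppose that they are disjoint for each fixed $i$. From $n$ observations with density $f\le e$, one can estimate*

$$\Theta=\frac1N\sum_{j=1}^N\prod_{i=1}^k\frac1h\int_{I_{ji}}f$$

*within $\eta$, except with probability $C\exp\{-cn\min(1,nh)^{k-1}\}$. Here $c$ and $C$ depend only on $a,k,\eta$.*

**Proof.** Fix a small $\lambda_0$ and put $b=\lceil nh/\lambda_0\rceil$. Form $bk$ independent Poisson samples, indexed by $(t,i)$ with $t\le b$ and $i\le k$, each of mean size $n/(2bk)$. The $n$ observations suffice for this except with probability $e^{-cn}$. Put $\lambda=nh/(2bk)$, so that $c\min(1,nh)\le\lambda\le\lambda_0$.

Let $S$ count the pairs $(t,j)$ such that, for every $i$, sample $(t,i)$ has a point in $I_{ji}$. By disjointness, $S$ is a sum of independent indicators, and

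$$\mathbb ES=Nb\lambda^k\big(\Theta+O(\lambda)\big).$$

For small $\lambda_0$, the bias of $S/(Nb\lambda^k)$ is at most $\eta/2$. By Bernstein's inequality, a deviation of $\eta/2$ from its mean has probability at most $2\exp(-cNb\lambda^k)$. Finally, $Nb\lambda^k=Nh\,n\lambda^{k-1}/(2k)$. ∎

**Proof of Theorem 4.1, upper bounds.** Take $r=r_d$ for (i) and $r=2$ for (ii). We may assume that $\rho_r\ge1$ and $n\ge2$, since otherwise the bound is trivial. In particular, $L\le n^2$.

Take $\delta$ from Lemma A.3. Choose $J$ and $\gamma$ so that $C/J\le\delta$ and $2C\gamma\le\delta$, with the constant of Lemma A.3(i). Take $A$ from Lemma A.4. By Lemma A.2, choose $L^*\le CL$ such that $\Delta(f,L^*)\le\varepsilon$ throughout $\mathcal F_L$.

By Hoeffding's inequality, except with probability $CLe^{-cn}$,

$$|\hat f_n(k)-\hat f(k)|\le\frac1{4A}\qquad\text{for all }1\le k\le AL^*.$$

On this event, every $\ell\le L^*$ with $\max_{k\le A}|\hat f(k\ell)|>1/A$ is a candidate. Also, since $\sum_k|\hat f(k)|^2\le e$, at most $16eA^3$ values of $\ell$ meet the Fourier condition of step 2. Condition on the first half of the sample.

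Choose $N'\le CL$ such that $\|f\|_2^2-\|\Pi_{N'}f\|_2^2\le\delta/4$ on $\mathcal F_L$. By Lemma A.5 with $k=2$, we can then estimate $\|f\|_2^2$ within $\delta/2$, except with probability $Ce^{-c\rho_2}\le Ce^{-c\rho_r}$. This is done only once.

The first term of (3.1) equals $\|f\|_2^2-\|\Pi_{J\ell}f\|_2^2$. Lemma A.5 applies, with $h=1/(J\ell)$ and $a=1/(WJ)$, to $\|\Pi_{J\ell}f\|_2^2$ and to each of the boundedly many values of $\Gamma_2^{\bar\pi}$ and $\Gamma_r^{\bar\pi}$. Estimate each within $\delta/4$ and substitute in (3.1). The result is within $\delta$ of $T_r(f,\ell,J)$, apart from a further event of probability at most

$$C\exp\{-cn\min(1,n/\ell)^{r-1}\}.$$

We sum this over the candidates. Those that are not powers of two are bounded in number, and contribute $Ce^{-c\rho_r}$. The powers of two up to $n$ contribute $C(1+\log n)e^{-cn}$. For the larger powers of two, each exponent is at least $c\rho_r$, and the exponent at least doubles when $\ell$ is halved. The total probability of failure is therefore at most $Ce^{-c\rho_r}$.

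Suppose that no failure occurs. Then candidates with $T_r\le\delta$ are accepted, and accepted candidates have $T_r\le3\delta$.

Let $m=K(f)\le L^*$. If $m$ is a candidate, it is accepted by Lemma A.3(i). If it is not, Lemma A.4 applies. The power of two $\ell\in(m/2,m]$ then has $T_r\le C\gamma m/\ell\le\delta$ and is accepted. Thus $\hat K\le K(f)$. This inequality is automatic when $K(f)>L^*$.

For (i), Lemma A.3(ii) and the choice of $L^*$ give $\Delta(f,\hat K)\le\varepsilon$. For (ii), separation implies $K(f)\le L^*$, and Lemma A.3(iii) shows that no $\ell<K(f)$ is accepted. Hence $\hat K=K(f)$. ∎

**Proof of Theorem 4.1, lower bounds.**

(a) *Three priors.* Put $u_0=d+1/2$. Combining the $d+1$ B-splines that are nonzero on $(d,d+1)$, we obtain a spline $\sigma$ with integer knots and support in $[0,2d+1]$ such that

$$\sigma(u)=\tau(u-u_0)^d\qquad\text{on }[d,d+1].$$

Here $\tau>0$ is a small constant. The function $\tilde\sigma(u)={\rm sign}(u-u_0)\,\sigma(u)$ is a $C^{d-1}$ spline with knots in $\frac12\mathbb Z$. Set

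$$\psi(u)=\sigma(u)-\sigma(u-2d-3),\qquad\tilde\psi(u)=\tilde\sigma(u)-\tilde\sigma(u-2d-3).$$

Let $\Lambda\ge4d+4$ be a power of two, and let $Z=\Lambda^{-1}\int_0^\Lambda\cosh\psi$. We have $\cosh\tilde\psi=\cosh\psi$ and $\int\sinh\psi=\int\sinh\tilde\psi=0$. Therefore the functions

$$q_\xi=\frac{\cosh\psi+\xi\sinh\psi}{Z}\quad(\xi=0,\pm1,\pm\sqrt2),\qquad\tilde q_{\pm1}=\frac{e^{\pm\tilde\psi}}Z$$

have mean one on $[0,\Lambda]$. Fix $\tau$ so small that they are positive, with logarithms that are $1$-Lipschitz and bounded by $1/2$.

Let $L_0=\Lambda$, $M=\lfloor L/\Lambda\rfloor$ and $m=\Lambda M$. Divide $[0,1]$ into $M$ equal blocks. On block $b=0,\dots,M-1$, put $f(x)=q(mx-b\Lambda)$, with the profiles $q$ chosen independently as follows.

- Under prior 0, use $q_1$ or $q_{-1}$ with equal probabilities.
- Under prior 1, use $q_0,q_{\sqrt2},q_{-\sqrt2}$ with probabilities $\frac12,\frac14,\frac14$.
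- Under prior 2, use $\tilde q_1$ or $\tilde q_{-1}$ with equal probabilities.

All these densities belong to $\mathcal F_L$. Since $q_{\pm1}=e^{\pm\psi}/Z$, prior 0 is carried by $\mathcal H_m$. Prior 2 is carried by $\mathcal H_{2m}$.

(b) *Separation.* We show that, for some $\varepsilon_0>0$ depending only on $d$,

$$\int(\sqrt f-\sqrt p)^2>4\varepsilon_0\qquad\text{for all }p\in\mathcal H_\ell, \tag{A.6}$$

whenever $\ell<m$ under prior 0, $\ell\le m$ under prior 1, or $\ell<2m$ under prior 2. The left side is a lower bound for $\int f\log(f/p)$.

We use the following fact. If $\log q$ is not a polynomial of degree at most $d$ on an interval $I$, then

$$\inf_{\deg P\le d}\int_I(\sqrt q-e^{P/2})^2>0.$$

Indeed, these polynomials form a set that is closed under convergence in measure.

Consider prior 1. On $[d,d+1]$, each profile is proportional to $(1+\xi)e^\psi+(1-\xi)e^{-\psi}$, where $\psi$ is a nonconstant polynomial and $\xi\ne\pm1$. This entire function has complex zeros, so its logarithm is not a polynomial on any subinterval. If $\ell\le m$, one half of the corresponding cell has no point of $\ell^{-1}\mathbb Z$ in its interior. Each block thus contributes at least $c/m$ to (A.6), and the total is at least $c/\Lambda$.

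For priors 0 and 2, put $m'=m$ and $m'=2m$ respectively, and let $\Lambda'=m'/M$. There is an odd integer $a\in(0,\Lambda')$ such that $(\log f)^{(d)}$ jumps at every point

$$x_b=(b+a/\Lambda')/M.$$

For prior 2, take $a=2d+1$. For prior 0, $\sigma^{(d)}$ jumps at some integer $k$. Then $\psi^{(d)}$ jumps at both $k$ and $k+2d+3$, and one of these is odd.

Let $\ell<m'$. If $M$ divides $\ell$, then $\ell x_b\equiv(\ell/M)a/\Lambda'$ modulo one. As $a$ is odd and $\Lambda'$ is a power of two, this number is at distance at least $1/\Lambda'$ from $\mathbb Z$. If $M$ does not divide $\ell$, then $\sum_b\cos(2\pi\ell x_b)=0$. At least a third of the cosines are then at most $1/2$, and the corresponding $\ell x_b$ are at distance at least $1/6\ge1/\Lambda'$ from $\mathbb Z$.

In either case, for at least $M/3$ blocks, $\log p$ is a polynomial on the interval of radius $1/(\Lambda'm')$ around $x_b$, whereas $\log f$ is not. Each such block contributes at least $c/m$. This proves (A.6). In particular, for $\varepsilon\le\varepsilon_0$, priors 0 and 2 are carried by $\mathcal F_L^{\rm sep}$, with true dimensions $m$ and $2m$.

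(c) *Indistinguishability.* Let $p_0,p_1,p_2$ be the marginal densities of the sample. Every block has mass $1/M$, so the block labels of the observations have the same law under all three. Given the labels, different blocks are independent. A group of $k$ observations in one block has density

$$\mathbb E\prod_{i=1}^kq(u_i)\ge e^{-k/2}$$

relative to the uniform law.

Under priors 0 and 1, the first three moments of $\xi$ are $0,1,0$. The group densities therefore coincide for $k\le3$. Under priors 0 and 2 they coincide for $k=1$, because both mean profiles equal $Z^{-1}\cosh\psi$.

Take $(j,r)=(1,4)$ or $(2,2)$. Let $Y$ be the number of observations lying in blocks that contain at least $r$ observations. Then $\mathbb EY\le n\min\{1,(n/M)^{r-1}\}$. By Jensen's inequality,

$$\int\min(p_0,p_j)\ge\mathbb Ee^{-Y/2}\ge\exp\Big(-\tfrac12\min\{n,n^r/M^{r-1}\}\Big). \tag{A.7}$$

A correct estimate is at most $m$ under prior 0, and exceeds $m$ under priors 1 and 2. The sum of the two average error probabilities is therefore at least $\int\min(p_0,p_j)$. Since $M\ge L/(2\Lambda)$, both lower bounds follow. ∎

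**Proof of Theorems 3.1 and 3.2.** The lower bounds in Theorem 4.1 exceed $1/4$ when $n\le cL^{1-1/r}$, with $r=4$ or $r=2$ respectively. The upper bounds are at most $1/4$ when $n\ge CL^{1-1/r}$, with $r=r_d$ or $r=2$ respectively. ∎

**Proof of Corollary 3.1.** The upper bound follows from $\mathcal B_K\subset\mathcal F_{2d^2K}$.

For the lower bound, use priors 0 and 1 with $M$ blocks. Let $f$ be drawn from prior 1. Subtract from $\log f$ an element of $\mathcal S_m$ that removes the jumps of its $d$-th derivative. The remainder has $(d+1)$-th derivative bounded by $Cm^{d+1}$. By Lemma 2.1, for each integer $D$ there is $\tilde f\in\mathcal H_{Dm}$ with

$$\|\log(\tilde f/f)\|_\infty\le CD^{-d-1}.$$

For large $D$ we have $|\log\tilde f|\le1$, and (A.6) gives $\Delta(\tilde f,\ell)>\varepsilon_0$ for all $\ell\le m$. Replacing $f$ by $\tilde f$ changes the law of the sample by at most $C\sqrt n\,D^{-d-1}$ in total variation.

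Take $D=\lceil M^{3/(8d+8)}\rceil$, and let $M$ be as large as possible subject to $\Lambda MD\le K$. For $n\le cM^{3/4}$ with $c$ small, (A.7) shows that the overlap of the two marginal laws still exceeds $1/2$. Hence $R_n(\mathcal B_K)>1/4$. Since $M$ has order $K^{(8d+8)/(8d+11)}$, the result follows. ∎

**Proof of Proposition 5.1.** For every $f\in\mathcal F_L$, with probability at least $1-2e/60>0.9$, no other observation lies within $1/(60n)$ of $X_1$. We show that on this event the likelihood is unbounded for every $\ell\ge\ell_*:=120(d+1)n$.

Let $B_j$ be the B-splines on the grid $\ell^{-1}\mathbb Z$, normalized to sum to one. Denote their centers by $t_j$ and their common support radius by $\varrho=(d+1)/(2\ell)$. Since $d\ge2$,

$$(x-X_1)^2=\sum_jc_jB_j(x),\qquad c_j=(t_j-X_1)^2-\frac{d+1}{12\ell^2}.$$

Note that $c_j>0$ when $|t_j-X_1|\ge\varrho$. Define

$$S_1=\sum_{|t_j-X_1|<\varrho}B_j,\qquad S_2=\sum_{|t_j-X_1|\le3\varrho}c_jB_j.$$

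Within distance $2\varrho$ of $X_1$ we have $S_1\le1$ and $S_2=(x-X_1)^2$. Elsewhere $S_1=0$ and $S_2\ge0$. Also $S_1(X_1)=1$, and both splines vanish at the other observations, because $4\varrho\le1/(60n)$.

For $t\ge1$, the spline $s_t=(\log t)S_1-t^2S_2$ satisfies $\int_0^1e^{s_t}\le1+\sqrt\pi$. Its log-likelihood is therefore at least $\log t-n\log(1+\sqrt\pi)$, which tends to infinity with $t$.

Thus, on this event, $\hat K_{\rm pen}$ is either smaller than $\ell_*$ or equal to the least member of the search set that is at least $\ell_*$. The latter is a nonrandom number. If unbounded models are discarded, only the first alternative is possible.

Priors 0 and 2 provide densities in $\mathcal F_L^{\rm sep}$ of dimensions $m$ and $2m$, where $m\ge L/2\ge\ell_*$. For at least one of them, the estimate is wrong throughout the event. ∎
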